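# DENSITY OF PERIODIC OPTIMA IN MEAN FIELD ERGODIC CONTROL OF ASYMPTOTICALLY FLAT DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider long-run average control of the drift of a possibly degenerate diffusion on $\mathbb R^d$. The data are Lipschitz, and the drift and the cost may depend on the law of the state. Under an asymptotic flatness condition we show that every such cost has an arbitrarily small Lipschitz perturbation, depending on the law alone, for which a process periodic in law (possibly stationary) is exactly optimal. The same holds for contracting deterministic control systems in every dimension, with a perturbation depending on the state alone. The perturbed problem has a turnpike, and its dynamic programming equation has a unique Lipschitz solution up to constants.

## 1. INTRODUCTION

We ask what an optimally controlled degenerate diffusion does in the long run. The state obeys
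$$dX(t)=b(X(t),\mu(t),u(t))\,dt+\sigma(X(t))\,dW(t),\qquad \mu(t)=\text{law of }X(t),\tag{1.1}$$
where $u(\cdot)$ is a nonanticipative control and $\sigma$ may have any rank. The quantity to be minimized is
$$\limsup_{t\to\infty}\frac1t\,E\int_0^t c(X(s),\mu(s),u(s))\,ds.\tag{1.2}$$

Basak, Borkar and Ghosh [2] treated data that do not depend on $\mu$. They used asymptotic flatness to show that one stationary control is optimal for every initial law. Two questions remain. When $\sigma=0$, their stationary process may live on a torus or a chaotic set, and one would like to know whether a closed orbit can take its place. When the cost depends on the law, as a variance or a risk measure does, stationary controls need not be optimal at all.

We answer both questions for a dense set of costs. Under the Lipschitz and flatness conditions (A1)–(A3) below, for every $\varepsilon>0$ there is a periodic flow of laws, with orbit $\Gamma$, which is exactly optimal for the cost
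$$c+\varepsilon\,\mathrm{dist}(\mu,\Gamma).$$
Here dist is the Wasserstein distance, and a stationary flow counts as periodic. The flow can be tracked from every initial law at no extra average cost. If $c$ itself has no periodic optimum, we obtain periods $T\to\infty$ with $\varepsilon=O(1/T)$, and a deterministic example shows that this order is sharp. No ellipticity, controllability, convexity or differentiability is assumed.

We also show that, for a residual set of perturbations, the optimal regimes are carried by sets of laws of Hausdorff dimension at most two (at most one for deterministic systems). We obtain *open* sets of costs with a periodic optimum only for deterministic systems under an additional hypothesis. Whether such open sets are dense in general is not settled here.

Periodic control is a classical subject [5]. Exact optimality of periodic solutions is known for planar systems [1], and it can fail in higher dimension. That perturbation should restore it is the theme of conjectures of Mañé [11] and of Yuan and Hunt [14]. Generic periodicity has been proved for expanding maps by Contreras [6] and for Axiom A flows in [10]; see [9] for prevalence. For Tonelli Lagrangians it has been proved in the $C^2$ topology, on surfaces in [7] and recently in every dimension in [15], [16]. These results concern either a fixed hyperbolic dynamics or a smooth, strictly convex, fully actuated problem in finite dimension. In mean field control, failure of stationarity was shown in [12], weak KAM theory was developed in [4], and the ergodic Bellman equation was studied under dissipativity in [8]. We know of no earlier density theorem for periodic optima in autonomous mean field control, or for general autonomous contracting control systems.

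From [6], [10], [14] we take the plan of choosing a good closed orbit by a cutting argument and then penalizing the distance to it. No novelty is claimed for discrete-time versions of our argument. The present setting raises three difficulties.

- The controller can run through the same orbit at different speeds. We therefore measure orbits by a line integral in place of time.
- A competitor can leave the orbit and return quickly, paying only the square of its deviation. We therefore cut competitors at a random phase.
- The available estimate for flows of laws is only Hölder of order $1/2$ in time. We use instead that two flows separate at bounded speed, because the noise is not controlled.

Section 2 contains the assumptions and a closing lemma. Section 3 constructs the periodic optimum. Section 4 treats the Hamilton-Jacobi-Bellman (HJB) equation, and Section 5 treats generic costs.

## 2. NOTATION AND PRELIMINARIES

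Let $V$ be a compact metric space and $U=\mathcal P(V)$. Functions on $V$ are extended to $U$ by integration. Let $\mathcal P_1$ be the set of probability measures on $\mathbb R^d$ with finite first moment, with the Wasserstein distance
$$\|\mu-\nu\|=\sup\{\langle f,\mu-\nu\rangle:\ \mathrm{Lip}\,f\le1\}.$$
An admissible control is a progressively measurable $U$-valued process on a filtered probability space carrying a Wiener process $W$ and an integrable initial state. The space is part of the control.

We treat two problems together.

- In the *mean field problem* the state space is $\mathcal X=\mathcal P_1$.
- In the *deterministic problem* $\sigma=0$, and the initial state and the control are nonrandom. Then $\mathcal X$ is the set of Dirac masses, identified with $\mathbb R^d$. All constructions below stay in this class.

A *potential* is a Lipschitz function on $\mathcal X$. The following assumptions hold throughout.

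**(A1)** $b:\mathbb R^d\times\mathcal X\times V\to\mathbb R^d$ is continuous and uniformly Lipschitz in $x$, and $|b(x,\mu,v)-b(x,\nu,v)|\le\beta\|\mu-\nu\|$. The matrix $\sigma(x)$ is Lipschitz.

**(A2)** $c(x,\mu,v)$ is continuous, and Lipschitz in $(x,\mu)$ uniformly in $v$.

**(A3)** There is $\alpha>0$ such that, for all $\mu,v$ and $x\ne y$, with $z=x-y$ and $\Sigma=\sigma(x)-\sigma(y)$,
$$2z\cdot(b(x,\mu,v)-b(y,\mu,v))+\mathrm{tr}(\Sigma\Sigma')-\frac{|\Sigma'z|^2}{|z|^2}\le-2(\alpha+\beta)|z|^2 .$$

For data independent of $\mu$, these are the assumptions of [2] after a linear change of coordinates.

**Example 2.1.** On $\mathbb R^4=\mathbb C^2$ let $\Lambda=\mathrm{diag}(i,i\lambda)$, where $\lambda$ is the golden ratio. Let $V$ be the product of two closed unit discs, $b=(\Lambda-I)x+v$, and $\sigma$ any constant matrix. Take $c=-|z_1|-|z_2|$, where $z$ is the mean of $\mu$.

Since $\dot z=(\Lambda-I)z+Ev$, the optimal value is $-2$, attained by $v(t)=e^{\Lambda t}(1,1)$. A periodic flow with this cost would have $|z_1|\equiv|z_2|\equiv1$. This forces $\dot z=\Lambda z$, which is incompatible with periodicity. So a perturbation is needed. Stationary laws cost at least $-\sqrt2$, so they remain nonoptimal after small perturbations.

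The first lemma adapts Lemmas 2.1 and 2.2 of [2].

**Lemma 2.1.** (i) Let $X,Y$ solve (1.1) with the same $W$ and with controls $u,\tilde u$. Let $\nu(s)$ be the law of $Y(s)$. Then
$$E|X(t)-Y(t)|\le e^{-\alpha t}E|X(0)-Y(0)|+\int_0^tE|b(Y,\nu,u)-b(Y,\nu,\tilde u)|\,ds .$$
(ii) There is a nonempty compact set $K\subset\mathcal X$ which the law cannot leave under any control.

*Proof.* (i) Apply Itô's formula to $r=(|X-Y|^2+\iota^2)^{1/2}$, where $\iota>0$. By (A1) and (A3), its drift is at most
$$-(\alpha+\beta)\frac{|X-Y|^2}{r}+C\iota+\beta E|X-Y|+|b(Y,\nu,u)-b(Y,\nu,\tilde u)|.$$
Take expectations, let $\iota\to0$ and use Gronwall's inequality.

(ii) Put $[x]=(1+|x|^2)^{1/2}$ and let $1<p<2$. By (A3) with $y=0$, the drift of $[X]^p$ is at most
$$p[X]^{p-1}\big(C+\beta E[X]-(\alpha+\beta-C(p-1))[X]\big).$$
For $p$ near $1$, Hölder's inequality gives $\frac d{dt}E([X]^p)\le C-\frac\alpha2E([X]^p)$. Take $K=\{\mu\in\mathcal X:\int[x]^pd\mu\le R\}$ with $R$ large. ∎

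For $f\in C_c^\infty(\mathbb R^d)$ put
$$\mathcal Lf(x,\mu,v)=\tfrac12\mathrm{tr}(\sigma\sigma'D^2f)+b\cdot Df.$$
If $m\in\mathcal P(\mathbb R^d\times V)$ has first marginal $\mu$, write $c(m)=\int c(x,\mu,v)\,dm$, and define $\mathcal Lf(m)$ in the same way.

A *path* is a measurable family $m(t)$ whose first marginals $\mu(t)$, called its *states*, are continuous in $\mathcal X$ and satisfy
$$\langle f,\mu(t)-\mu(s)\rangle=\int_s^t\mathcal Lf(m(r))\,dr,\qquad f\in C_c^\infty(\mathbb R^d).\tag{2.1}$$
Paths can be restricted and concatenated. Each admissible control gives the path $m(t)=E(\delta_{X(t)}\otimes u(t))$. The converse follows from this case of the superposition principle [3].

**Theorem 2.1.** Let $\tilde b(t,x)$ and $\sigma(x)$ be Borel and of at most linear growth in $x$, uniformly on a bounded time interval. Every weakly continuous probability solution of the associated Fokker-Planck equation on that interval is the flow of marginals of a weak solution of $dX=\tilde b\,dt+\sigma\,dW$.

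Indeed, disintegrate $m(t)=\mu(t)(dx)\,\pi(t,x)(dv)$. By Theorem 2.1, the path is realized by a weak solution with the Markov control $u(t)=\pi(t,X(t))$.

We use the following terms.

- A *loop* is a path in $K$, of positive duration $\ell$, whose initial and final states agree. Loops are extended periodically.
- A *cycle* is a finite, cyclically ordered list of paths in $K$ of positive total duration. Its *gap* $J$ is the sum of the distances from the end of each path to the start of the next.
- For a path or cycle $\xi$, the integral $\int_\xi G$ is the time integral of $G(m(t))$.
- A functional $G$ is *$L$-regular* if
$$|G(E(\delta_X\otimes u))-G(E(\delta_Y\otimes u))|\le L\,E|X-Y|$$
whenever both values are defined.

The cost and all potentials are regular.

We also need a weaker metric. Choose $e_k\in C_c^\infty$ separating probability measures, with $\mathrm{Lip}\,e_k\le1$ and with $|\mathcal Le_k|\le1$ for $\mu\in K$. Set
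$$\|\mu-\nu\|_*=\sum_{k\ge1}2^{-k}|\langle e_k,\mu-\nu\rangle|.$$
This metric induces the topology of $K$. For states and paths in $K$,
$$\|\mu-\nu\|_*\le C\|\mu-\nu\|,\qquad\|\mu(t)-\mu(s)\|_*\le C|t-s|.\tag{2.2}$$

**Lemma 2.2.**

(i) *Shadowing.* Given a path $m$ and $\nu\in\mathcal X$, there is a path $\tilde m$ from $\nu$ such that $\|\mu(t)-\tilde\mu(t)\|\le e^{-\alpha t}\|\mu(0)-\nu\|$. For every $L$-regular $G$ and almost every $t$, it satisfies
$$|G(m(t))-G(\tilde m(t))|\le Le^{-\alpha t}\|\mu(0)-\nu\|.$$

(ii) *Closing.* Given a cycle $\Xi$ with gap $J$, there is a loop $\xi$ of the same duration such that $|\int_\xi G-\int_\Xi G|\le LJ/\alpha$ for every $L$-regular $G$.

(iii) *Bounded separation.* There is $M\ge1+\mathrm{diam}\,K$ such that any two paths in $K$ satisfy
$$\|\mu(t)-\tilde\mu(t)\|\le\|\mu(0)-\tilde\mu(0)\|+Mt,\qquad t\ge0.\tag{2.3}$$

(iv) *Compactness.* A sequence of loops with durations in $[1,\bar\ell]$ has a subsequence converging to a loop. The states converge locally uniformly. The durations converge, and so do the integrals of $c$ and of $\chi(\mu)\mathcal Lf$, for continuous $\chi$ and $f\in C_c^\infty$.

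*Proof.* (i) Realize $m$ by $(X,u,W)$. Enlarge the space to carry $Y(0)$ of law $\nu$, optimally coupled to $X(0)$ and conditionally independent of everything else given $X(0)$. Solve (1.1) from $Y(0)$ with the same $u$ and $W$, and apply Lemma 2.1(i).

(ii) Realize each path of $\Xi$ by a weak solution, and run through the list periodically. At the end of each piece, let $X$ jump according to an optimal coupling. Then draw the next piece from its conditional law given its initial point. The blocks of length $\ell$ form a stationary Markov chain, so $X$, $u$ and the increments of $W$ can be defined on all of $\mathbb R$.

Let $Y^k$ solve (1.1) without jumps, with this $u$ and $W$, from $Y^k(-k\ell)=X(-k\ell)$. Its laws lie in $K$. If the jumps occur at times $t_i$ and have mean sizes $J_i$, Lemma 2.1(i) gives
$$E|Y^k(t)-X(t)|\le\sum_{t_i\le t}J_ie^{-\alpha(t-t_i)}.$$
The right side is periodic and has integral $J/\alpha$ over a period. The same lemma shows that $Y^k(t)$ converges in $L^1$, locally uniformly in $t$, to some $Y(t)$. The pairs $(Y^{k+1}(t),u(t))$ and $(Y^k(t+\ell),u(t+\ell))$ have the same law. Hence $E(\delta_{Y(t)}\otimes u(t))$ is the required loop.

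(iii) Compare each path with the solution that has the same initial state and a fixed constant control. By Lemma 2.1(i), each comparison contributes at most $Ct$. The distance between the two constant-control flows does not increase.

(iv) The states are equicontinuous by (2.2), and the measures $dt\,m(t)$ are tight on bounded intervals. The moment bound defining $K$ allows passage to the limit in (2.1) and in the integrals. ∎

Let $\rho(c)$ be the infimum of the mean cost $\ell^{-1}\int_\xi c$ over all loops. A loop attaining it is called *optimal*.

**Corollary 2.1.** If $c$ is $L$-regular, every path satisfies
$$\int_0^t(c-\rho(c))\ge-\frac L\alpha\big(\mathrm{dist}(\mu(0),K)+\mathrm{diam}\,K\big).\tag{2.4}$$
The infimum of (1.2) is $\rho(c)$ for every initial law. If there is an optimal loop, this infimum is attained by shadowing it.

*Proof.* For (2.4), shadow the path from a nearest point of $K$ and close the result. Conversely, shadowing a loop changes its accumulated cost by a bounded amount. ∎

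## 3. EXISTENCE RESULTS

Subtract a constant from $c$ so that $\rho(c)=0$. Until the statement of Theorem 3.1, assume that **no loop is optimal**.

A loop of duration less than $1$ can be repeated until its duration lies in $[1,2]$. Lemma 2.2(iv) therefore gives
$$\inf\{\text{mean cost of }\xi:\ \ell(\xi)\le\bar\ell\}>0\qquad\text{for every }\bar\ell.\tag{3.1}$$

We first construct the line integral that will replace time. The use of separation to produce a positive one-form is in the spirit of Sullivan [13].

**Lemma 3.1.** There are $\eta>0$, finitely many $f_i\in C_c^\infty$, and $\|\cdot\|_*$-Lipschitz functions $\chi_i$ on $K$, such that
$$\omega(m)=\sum_i\chi_i(\mu)\,\mathcal Lf_i(m)$$
satisfies $c(m)+\omega(m)\ge2\eta$ for every $m$ with marginal $\mu\in K$.

*Proof.* Fix $\mu\in K$. The measures $m$ with marginal $\mu$ form a compact convex set, on which $c+\mathcal Lf$ is continuous and affine.

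If $\mathcal Lf(m)=0$ for all $f$, then $m$ is a constant loop, so $c(m)>0$. Otherwise $c(m)+\mathcal Lf(m)>0$ for some $f$. By compactness, finitely many $f$ suffice for all $m$ with marginal $\mu$. By the minimax theorem, one convex combination of them works for all these $m$.

By compactness again, the same function works with a positive margin for all marginals near $\mu$. Take a finite cover of $K$ and a subordinate $\|\cdot\|_*$-Lipschitz partition of unity. ∎

The functional $\omega$ is bounded and regular. Increase $M$ and decrease $\eta$ so that $|c|,|\omega|\le M$ over $K$, $\eta\le1$, and every loop of duration at most $1$ has mean cost at least $2\eta$.

Add the terms $|\langle f_i,\mu-\nu\rangle|$ to $\|\mu-\nu\|_*$; this preserves (2.2). Put
$$\Omega(\mu,\nu)=\sum_i\chi_i(\mu)\langle f_i,\nu-\mu\rangle.$$
Directly from the definition, (2.1) and (2.2),
$$\begin{aligned}
|\Omega(\mu,\nu)|&\le C\|\mu-\nu\|_*,\\
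|\Omega(\mu_1,\mu_2)+\Omega(\mu_2,\mu_3)-\Omega(\mu_1,\mu_3)|&\le C\|\mu_1-\mu_2\|_*\|\mu_2-\mu_3\|_*,\\
\Big|\int_s^t\omega-\Omega(\mu(s),\mu(t))\Big|&\le C(t-s)^2 .
\end{aligned}\tag{3.2}$$
The last integral is oriented, and $s,t$ may be in either order.

Write $N(\xi)=\int_\xi\omega$. Let $\mathcal C$ be the class of loops of mean cost at most $\eta$. On $\mathcal C$ we have $\ell>1$ and $\eta\ell\le N\le M\ell$.

Let $\theta>0$ be small. **Constants below do not depend on $\theta$.**

**Lemma 3.2.** The functional
$$\Phi(\xi)=\frac1{\ell(\xi)}\int_\xi c-\frac\theta{N(\xi)}$$
has a minimizer $\gamma$ in $\mathcal C$. Its duration $T$ and mean cost $A$ satisfy $0<AT\le\theta/\eta$, and $T\to\infty$ as $\theta\to0$.

*Proof.* We first show that there are loops with $\ell\ge1$ and arbitrarily small total cost. Suppose instead that all such loops cost at least $a>0$. Cover $K$ by $q$ sets so small that closing a gap within one of them changes the cost by at most $a/2$.

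Follow any loop for a long integer time $t$. One of the sets is visited at $t/q$ or more integer times. Each segment between consecutive such visits costs at least $a/2$. The two end segments cost at least $-C$, by (2.4). Hence every loop has mean cost at least $a/(2q)$, contradicting $\rho(c)=0$.

A loop with $\ell\ge1$ and total cost less than $\min(\eta,\theta/M)$ belongs to $\mathcal C$ and has $\Phi<0$. So $N$, and hence $\ell$, is bounded along a minimizing sequence. Lemma 2.2(iv) gives a minimizer. From $\Phi(\gamma)<0$ we get $A<\theta/N(\gamma)\le\theta/(\eta T)$. Thus $A\to0$, and (3.1) gives $T\to\infty$. ∎

Write $\gamma(s)$ for the state of $\gamma$ at time $s$, and $\Gamma$ for its orbit. Put $n=N(\gamma)\ge\eta T$. For a loop or cycle $\xi$ define
$$S(\xi)=\int_\xi(c-A),\qquad H(\xi)=S(\xi)+N(\xi),\qquad D(\xi)=\int_\xi\mathrm{dist}(\mu,\Gamma).$$
Our goal is the inequality $S+CD/n\ge0$ for all loops. Set
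$$k=\frac\theta{Mn},\qquad k'=\frac{2\theta}{\eta n},\qquad\ell_0=\frac{2\theta}\eta .$$
Take $\theta$ so small that $A\le\eta/2$, $k'\le1$, $\ell_0\le1/2$ and $n\ge2M$. The integrand $w=c-A+\omega$ of $H$ then lies in $[\eta,2M]$. Also $S(\gamma)=0$ and $H(\gamma)=n$.

**Lemma 3.3.** Every loop of duration at least $\ell_0$ satisfies
$$S\ge k(n-H)^+-k'(H-n)^+ .\tag{3.3}$$
Moreover, there is a constant $C_1$ such that, if $\tau$ is the distance from $s$ to $s'$ in $\mathbb R/T\mathbb Z$,
$$\min(\tau,\theta)\le C_1\|\gamma(s)-\gamma(s')\|.\tag{3.4}$$

*Proof.* Outside $\mathcal C$ we have $S\ge\eta\ell/2\ge\theta\ge kn$, which gives (3.3). In $\mathcal C$, minimality of $\gamma$ gives
$$S\ge\frac\ell N\,\frac\theta n\,(n-N).$$
Suppose $S\ge0$. Only the case $H<n$ needs proof, and then $N\le H$ gives $S\ge k(n-H)$. Suppose $S<0$. Then $N>n$, and
$$S\ge-\tfrac{k'}2(N-n)=-\tfrac{k'}2(H-n-S).$$
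Since $k'\le1$, it follows that $H>n$ and $S\ge-k'(H-n)$. This proves (3.3).

For (3.4), split $\gamma$ at $s$ and $s'$ into two arcs. Each is a cycle with gap $J=\|\gamma(s)-\gamma(s')\|$. We have $S_1+S_2=0$ and $H_1+H_2=n$, with $H_i\ge0$.

If $\tau\ge\ell_0$, close both arcs and add the two inequalities (3.3). This gives $CJ\ge kn=\theta/M$. If $0<\tau<\ell_0$, the short arc gives $S_1+CJ\ge\eta\tau$, by the choice of $\eta$. The long arc gives $S_2+CJ\ge0$, by (3.3). Hence $2CJ\ge\eta\tau$. ∎

We next compare an arbitrary loop with $\gamma$. Let $\xi$ be a loop with states $\mu(t)$ and duration $\ell\ge1$. Fix $0<\iota\le1$ and put
$$\delta(t)=\mathrm{dist}(\mu(t),\Gamma)+\iota,\qquad D_\iota=\int_0^\ell\delta=D(\xi)+\iota\ell .$$
Constants do not depend on $\xi$ or $\iota$. We have $\delta\le M$. Applying (2.3) to $\xi$ and to $\gamma$ started at a nearest point gives $\delta(t+\tau)\le\delta(t)+M\tau$ for $\tau\ge0$.

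Starting from $t=\ell$, step backwards from $t$ to $t-\delta(t)/(2M)$, and truncate the last step at $0$. This gives a partition $0=t_0<\dots<t_r=\ell$, which we extend periodically. Call $[t_{j-1},t_j]$ *step $j$*, and put
$$\delta_j=\delta(t_j),\qquad E_j=\delta_{j-1}+\delta_j.$$
Step $j$ has duration $\delta_j/(2M)$, except that step $1$ may be shorter.

On $[t_j-\delta_j/(2M),t_j]$ we have $\delta\ge\delta_j/2$. These intervals cover each point of $\mathbb R/\ell\mathbb Z$ at most twice, apart from endpoints. Therefore
$$\sum_{j=1}^rE_j^2\le CD_\iota .\tag{3.5}$$

Choose phases $s_j\in\mathbb R/T\mathbb Z$, periodic in $j$, with $\|\mu(t_j)-\gamma(s_j)\|\le\delta_j$. By (2.3),
$$\|\gamma(s_{j-1}+t_j-t_{j-1})-\gamma(s_j)\|\le2E_j .$$
Call step $j$ *good* if $2C_1E_j<\theta$, and *bad* otherwise. For a good step, (3.4) provides a real number $h_j$ with
$$h_j\equiv s_j-s_{j-1}\pmod T,\qquad|h_j|\le CE_j\le C'\theta .\tag{3.6}$$
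Write $\int_{(j)}$ for the oriented integral along $\gamma$ from $s_{j-1}$ to $s_{j-1}+h_j$.

Let $B$ be the sum of $E_j$ over the bad steps of one period. By (3.5) and the definition of a bad step,
$$B\le CD_\iota/\theta,\qquad\theta\cdot\#\{\text{bad steps}\}\le CB.\tag{3.7}$$

**Lemma 3.4.** We have
$$\Big|N(\xi)-\sum_{j\text{ good}}\int_{(j)}\omega\Big|\le CD_\iota/\theta .$$

*Proof.* Put $x_j=\mu(t_j)$ and $z_j=\gamma(s_j)$. By (2.2), the points $x_{j-1},x_j,z_{j-1},z_j$ are within $CE_j$ of each other in $\|\cdot\|_*$. By (3.2),
$$\int_{t_{j-1}}^{t_j}\omega=\Omega(z_{j-1},z_j)+\Omega(x_{j-1},z_{j-1})-\Omega(x_j,z_j)+O(E_j^2).$$
The second and third terms cancel on summing over a period. The first term is $\int_{(j)}\omega+O(E_j^2)$ for a good step and $O(E_j)$ for a bad step. Now use (3.5) and (3.7). ∎

The next lemma is the main step. It breaks a loop into about $H/n$ cycles, at a price which is only a fraction $C/n$ of its integrated distance from $\Gamma$.

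**Lemma 3.5.** Let $\theta$ be small enough, and suppose also that $S(\xi)\le0$. By deleting some steps of $\xi$ and inserting arcs of $\gamma$, one can form a random family of cycles $\Xi_1,\dots,\Xi_Q$, with $Q\ge1$ and each of duration at least $\ell_0$, such that
$$\mathbb EY\le CD_\iota/n,\qquad n\,\mathbb EQ\ge H(\xi)-CD_\iota/\theta .\tag{3.8}$$
Here $Y$ is the sum of their gaps and of the durations of all deleted and inserted pieces.

*Proof.* Draw a phase $z\in\mathbb R/T\mathbb Z$ with density $w/n$, where $w$ is evaluated along $\gamma$. This density is at most $2M/n$. Call the real numbers congruent to $z$ *levels*. Let $\ell_1=C_2\theta$, with $C_2$ chosen below. Take $\theta$ so small that $\ell_1$ and all $|h_j|$ are less than $T$.

*Choice of the cuts.* Suppose first that all steps are good. Lift the phases to real numbers with $s_j-s_{j-1}=h_j$. Then $s_{j+r}=s_j+qT$ for some integer $q$. If $q\le0$, make no cut. If $q\ge1$, then for each level $y$ cut the first step $j\in\mathbb Z$ with $s_j\ge y$. This gives $q$ cuts per period.

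If there are bad steps, split the good steps into maximal cyclic runs. Lift the phases of each run in the same way, to $s_a,\dots,s_b$. For each level $y\in(s_a+\ell_1,s_b]$, cut the first step of that run with $s_j\ge y$.

In both cases a cut step satisfies $s_{j-1}<y\le s_j$. Delete it. Append the arc $\gamma[s_{j-1},y]$ to the preceding part of $\xi$, and prefix $\gamma[y,s_j]$ to the following part. The pieces between consecutive cuts now begin and end at $\gamma(z)$, and these are the cycles. If there is no cut, take $Q=1$ and $\Xi_1=\xi$.

*The price.* A cut at step $j$ contributes at most $CE_j$ to $Y$. It occurs with probability at most $2M|h_j|/n$. So (3.5) and (3.6) give the first inequality in (3.8).

*The durations.* Consider the cycle ending at a cut in step $j$. Let $i=a$ if this is the first cut of a run. Otherwise let $i$ be the step of the preceding cut. The cycle contains $\xi$ on $[t_i,t_{j-1}]$, and by (3.6),
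$$s_{j-1}-s_i\ge\ell_1-C\theta.$$
All the steps in this interval are good, and at most one is truncated. Hence
$$s_{j-1}-s_i\le C\sum_{l=i+1}^{j-1}E_l\le C(t_{j-1}-t_i)+C\theta .$$
These constants do not depend on $C_2$. For $C_2$ large we obtain $t_{j-1}-t_i\ge\ell_0$.

*The number of cycles.* Since $S(\xi)\le0$, we have $H(\xi)\le N(\xi)$. If all steps are good, then $Q\ge q$ and $\sum_j\int_{(j)}\omega=qn$, so Lemma 3.4 finishes the proof.

Otherwise, a run receives on average at least $n^{-1}\big(\int_{s_a}^{s_b}w-2M\ell_1\big)$ cuts, where the integral is oriented. There are no more runs than bad steps. By (3.7),
$$n\,\mathbb EQ\ge\sum_{j\text{ good}}\int_{(j)}\omega+\sum_{\text{runs}}\int_{s_a}^{s_b}(c-A)-CB .\tag{3.9}$$
Since $S(\gamma)=0$, we may replace each $s_b$ in the second sum by its representative $s_b'\in[s_a,s_a+T)$.

The arcs $\gamma[s_a,s_b']$ and the bad steps of $\xi$ together form a cycle with gap at most $B$. Its cost is at least $-CB$, by closing and $\rho(c)=0$. The bad steps have total duration at most $B$. Using $AT\le\theta/\eta$ and (3.7), we get
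$$\sum_{\text{runs}}\int_{s_a}^{s_b'}(c-A)\ge-CB-AT\cdot\#\{\text{runs}\}\ge-C'B .$$
Insert this in (3.9), and apply Lemma 3.4 and (3.7). ∎

**Theorem 3.1.** Assume (A1)–(A3), in either the mean field or the deterministic problem. For every $\varepsilon>0$ there is a loop $\gamma$, with orbit $\Gamma$, which is optimal for $c+\varepsilon\,\mathrm{dist}(\cdot,\Gamma)$.

More precisely, either $c$ has an optimal loop, or there are a constant $C$ and loops of durations $T\to\infty$, each optimal for the corresponding cost $c+(C/T)\,\mathrm{dist}(\cdot,\Gamma)$.

*Proof.* An optimal loop stays optimal when a nonnegative multiple of the distance to its orbit is added to the cost. So it suffices to prove the second alternative when no loop is optimal for $c$.

Use the notation above. Let $P(\varepsilon,\kappa)$ be the statement that every loop of duration at least $\ell_0$ satisfies
$$S+\varepsilon D\ge k(n-H)^+-\kappa(H-n)^+ .$$
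By (3.3), $P(0,k')$ holds. We claim that there is a constant $C_3$ such that, for $0\le\varepsilon\le1$ and $0\le\kappa\le k'$,
$$P(\varepsilon,\kappa)\ \Longrightarrow\ P\big(\varepsilon+C_3/n,\ (\kappa-k)^+\big).\tag{3.10}$$

We may assume $\kappa\ge k$, since increasing $\kappa$ weakens the hypothesis. Only loops $\xi$ with $H>n$ and $S\le0$ need consideration. They have $\ell\ge n/(2M)\ge1$, so Lemma 3.5 applies.

Close each $\Xi_i$ and use $P(\varepsilon,\kappa)$. Its right side is $1$-Lipschitz in $H$. With $H_i=H(\Xi_i)$, we obtain
$$S(\Xi_i)+\varepsilon D(\Xi_i)+CJ(\Xi_i)\ge k(n-H_i)-(\kappa-k)(H_i-n)^+ .$$
To sum these inequalities we use three facts.

- The inserted arcs lie in $\Gamma$, so $\sum D(\Xi_i)\le D(\xi)$.
- The sums $\sum S(\Xi_i)$ and $\sum H_i$ differ from $S(\xi)$ and $H(\xi)$ by at most $CY$.
- Since $H_i\ge0$, we have $\sum(H_i-n)^+\le(\sum H_i-n)^+$.

They give
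$$S(\xi)+\varepsilon D(\xi)+CY\ge k(nQ-H(\xi))-(\kappa-k)(H(\xi)-n)^+ .$$
Take expectations, use (3.8) and $k/\theta=1/(Mn)$, and let $\iota\to0$. This proves (3.10).

The number $j_0=\lceil k'/k\rceil=\lceil2M/\eta\rceil$ does not depend on $\theta$. For small $\theta$ we have $j_0C_3/n\le1$, so (3.10) can be applied $j_0$ times. The result is $P(j_0C_3/n,0)$. Repeating short loops if necessary, we conclude that every loop satisfies
$$S+\frac{j_0C_3}n\,D\ge0 .$$
Equality holds for $\gamma$. Since $n\ge\eta T$ and $T\to\infty$, the theorem follows. ∎

**Remark 3.1.** By Theorem 2.1, $\gamma$ is realized by a weak solution $X^*$ under a time-periodic Markov control $\pi(t,X^*(t))$. As in [2], this same control process is optimal for the perturbed cost from every initial law, and the resulting law approaches $\gamma(t)$ exponentially fast. By (2.4), no competitor does better even if its cost is measured by a lower limit.

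**Example 3.1.** The order $1/T$ cannot be improved in the deterministic problem. Take $b$ as in Example 2.1, with $V$ the closed ball of radius $2$. Let
$$\mathbb T=\{|x_1|=|x_2|=1\},\qquad c(x,v)=|v-x|+\mathrm{dist}(x,\mathbb T).$$
Suppose that a loop $\gamma$ of duration $T\ge1$ is optimal for $c+g$, and let $e$ be its mean $c$-cost. We show that $\mathrm{Lip}\,g\ge1/(CT)$.

Some point of $\gamma$ lies within $e$ of $\mathbb T$, and $\int_0^T|\dot\gamma-\Lambda\gamma|\le eT$. If $e\le1/2$, it follows that
$$|e^{iT}-1|+|e^{i\lambda T}-1|\le4eT.$$
The left side is at least $1/(CT)$, because $\lambda$ is badly approximable. Thus in all cases $e\ge1/(CT^2)$.

Let $\bar g$ be the mean of $g$ on $\mathbb T$, and let $\tau=2\pi q$ with $q$ a Fibonacci number. An orbit of $e^{\Lambda t}$ in $\mathbb T$ of duration $\tau$ stays within $C/\tau$ of a closed orbit whose slope has denominator $q$. Hence the mean of $g$ along it is within $C\,\mathrm{Lip}\,g/\tau$ of $\bar g$. Compare $\gamma$ on $[t,t+\tau]$ with the orbit starting nearest to $\gamma(t)$, and average over $t$. This gives
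$$\frac1T\int_\gamma g\ge\bar g-C(\tau^{-1}+e\tau)\,\mathrm{Lip}\,g .$$
The control $v=x$ on $\mathbb T$ has average cost $\bar g$ for $c+g$. Optimality of $\gamma$ therefore implies $e\le C(\tau^{-1}+e\tau)\,\mathrm{Lip}\,g$. Since $e$ is bounded, we can choose $\tau$ comparable to $e^{-1/2}$. Then $\mathrm{Lip}\,g\ge\sqrt e/C\ge1/(C'T)$.

## 4. HAMILTON-JACOBI-BELLMAN EQUATION

Fix $\varepsilon$ and $\gamma$ as in Theorem 3.1, and put
$$\hat c=c+2\varepsilon\,\mathrm{dist}(\cdot,\Gamma),\qquad\hat\rho=\rho(\hat c).$$
We use the HJB equation in its integrated (dynamic programming) form:
$$\phi(\mu)=\inf\Big\{\int_0^t(\hat c-\rho)+\phi(\mu(t))\Big\}\qquad\text{for all }t\ge0,\ \mu\in\mathcal X,\tag{4.1}$$
where the infimum is over paths from $\mu$. We first show that $\Gamma$ is a turnpike.

**Theorem 4.1.** Under (A1)–(A3), every path from $\mu$ satisfies
$$\varepsilon\int_0^t\mathrm{dist}(\mu(s),\Gamma)\,ds\le\int_0^t(\hat c-\hat\rho)+C(\mu),\tag{4.2}$$
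with $C(\mu)$ independent of $t$. In particular, for paths that minimize $\int_0^t\hat c$ up to an error $1$, the left side is bounded uniformly in the horizon $t$.

*Proof.* The cost $c+\varepsilon\,\mathrm{dist}(\cdot,\Gamma)$ also has optimal value $\hat\rho$. Applying (2.4) to it gives (4.2). Shadowing $\gamma$ shows that the infimum of $\int_0^t(\hat c-\hat\rho)$ is bounded above uniformly in $t$. ∎

**Theorem 4.2.** Under (A1)–(A3), equation (4.1) has a solution $(\phi,\rho)$ with $\phi$ Lipschitz. Necessarily $\rho=\hat\rho$, and $\phi$ is unique among Lipschitz functions up to an additive constant.

*Proof.* Let $\hat c$ be $L$-regular. Define
$$\phi(\mu)=\inf\Big\{\int_0^t(\hat c-\hat\rho)+\frac L\alpha\|\mu(t)-\gamma(0)\|\Big\},$$
where the infimum is over all $t\ge0$ and all paths from $\mu$. It is finite by (2.4), and $(L/\alpha)$-Lipschitz by shadowing.

Prolonging a path by shadowing $\gamma$ for whole periods does not increase the expression in braces. So the infimum can be restricted to $t\ge s$, for any given $s$. Splitting paths at time $s$ gives (4.1).

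Let $(\psi,\rho)$ be any Lipschitz solution. Since $\psi$ is bounded on $K$, Corollary 2.1 gives $\rho=\hat\rho$. Along $\gamma$, the function $\psi(\gamma(t))+\int_0^t(\hat c-\hat\rho)$ is nondecreasing and periodic, hence constant. The same holds for $\phi$. After adding a constant, we may therefore assume $\phi=\psi$ on $\Gamma$.

Fix $\mu$ and $t\ge1$. Take a path that attains the infimum in (4.1) for $\psi$ up to an error $1/t$. It stays within a bounded distance of $K$, so $\int_0^t(\hat c-\hat\rho)$ is bounded above uniformly in $t$. By (4.2), there is $s\le t$ with $\mathrm{dist}(\mu(s),\Gamma)\le C/t$.

The restriction of the path to $[0,s]$ is also optimal for $\psi$ up to $1/t$. Hence
$$\phi(\mu)-\psi(\mu)\le(\phi-\psi)(\mu(s))+1/t\le C'/t .$$
Let $t\to\infty$, and then exchange the roles of $\phi$ and $\psi$. ∎

**Remark 4.1.** Some restriction on the cost is needed for uniqueness, although [2, Theorem 4.4] is stated without one. Take $\sigma=0$, $b=-x+v$, $V=[-1,1]$ and $c=\mathrm{dist}(x,\{\pm\frac12\})$. The minimal costs of reaching $\frac12$ and of reaching $-\frac12$ are both Lipschitz solutions with $\rho=0$. Their difference is not constant. That theorem is not used here.

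## 5. GENERIC COSTS

The potentials form a Banach space with norm $|g(\delta_0)|+\mathrm{Lip}\,g$. Consider a path in $K$ that is optimal for the average cost $c+g$. Any weak limit point $\Pi\in\mathcal P(K)$ of $t^{-1}\int_0^t\delta_{\mu(s)}ds$, as $t\to\infty$, will be called an *optimal regime* for $c+g$.

**Theorem 5.1.** Under (A1)–(A3), a residual set of potentials $g$ has the following property. For every $j\ge1$ there is a loop, of duration $T_j\ge j$ and orbit $\Gamma_j$, such that every optimal regime for $c+g$ satisfies
$$\Pi\{\mu:\ \mathrm{dist}(\mu,\Gamma_j)>e^{-T_j}\}\le2^{-j}.\tag{5.1}$$
For such $g$, all optimal regimes are carried by a set of Hausdorff dimension at most $2$. The dimension is at most $1$ if $\sigma=0$.

*Proof.* Fix $j$, a potential $g_0$ and $\varepsilon>0$. Apply Theorem 3.1 to $c+g_0$, and repeat the loop until its duration is at least $j$. Let
$$g=g_0+2\varepsilon\,\mathrm{dist}(\cdot,\Gamma)+h.$$
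Compare an optimal path for $c+g$ with $\gamma$ and use (4.2). This gives
$$\varepsilon\int\mathrm{dist}(\cdot,\Gamma)\,d\Pi\le\max_Kh-\min_Kh .$$
By Markov's inequality, (5.1) holds for all sufficiently small $h$. So, for each $j$, the potentials with the stated property contain an open dense set. Intersect these sets over $j$.

By the Borel-Cantelli lemma, $\Pi$-almost every $\mu$ lies within $e^{-T_j}$ of $\Gamma_j$ for all large $j$. The linear growth of the coefficients gives $\|\mu(t)-\mu(s)\|\le C|t-s|^{1/2}$ for paths in $K$. So the $e^{-T_j}$-neighbourhood of $\Gamma_j$ is covered by $CT_je^{2T_j}$ balls of radius $2e^{-T_j}$. If $\sigma=0$, paths are Lipschitz and $CT_je^{T_j}$ balls suffice. The dimension bounds follow. ∎

In the deterministic problem, the periodic optimum survives further perturbation if the controller cannot change the speed along it.

**Theorem 5.2.** Consider the deterministic problem under (A1)–(A3). Let $Z\subset K$ be compact, and assume the following.

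(a) There is a locally Lipschitz map $p:K\setminus Z\to\mathbb R^d$ with $p(x)\cdot b(x,v)=1$ for all $v$.

(b) There is $a>0$ such that $\int_\xi(c-\rho(c))\ge a$ for every loop $\xi$ of duration at least $1$ that meets $Z$.

Then every neighbourhood of $0$ contains a nonempty open set of potentials $g$ for which one and the same loop is optimal for $c+g$.

*Proof.* Normalize $\rho(c)=0$ and fix $\varepsilon>0$. We first find a loop $\gamma$ that avoids $Z$, is optimal for $c+\varepsilon\,\mathrm{dist}(\cdot,\Gamma)$, and satisfies (3.4) with some positive constants $\theta$ and $C_1$.

If no loop is optimal for $c$, take the loop of Section 3 with $\theta$ small. It avoids $Z$ because $AT\le\theta/\eta<a$.

Suppose that optimal loops exist. They avoid $Z$, by (b) and repetition. Loops with constant state lie in $Z$, by (a), so none of them is optimal. By repetition and Lemma 2.2(iv), all sufficiently short loops therefore have mean cost at least some $\eta>0$. Hence there is an optimal loop $\gamma$ of least duration. It is injective on $\mathbb R/T\mathbb Z$, since otherwise it would split into two shorter optimal loops. Splitting and closing as in Lemma 3.3 gives $\eta\tau\le C|\gamma(s)-\gamma(s')|$ for small $\tau$. Together with injectivity and compactness, this proves (3.4).

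Now let $h$ be a potential, normalized by $\int_\gamma h=0$. Choose a Lipschitz function $\chi$ equal to $1$ on $\Gamma$ and to $0$ near $Z$. By (a), along every path in $K$,
$$\chi h=\sum_i\chi h\,p_i\,\dot x_i .$$
This has the form of $\omega$, with the $f_i$ equal to the coordinates near $K$. So (3.2) holds for it in the Euclidean norm, with constant $C\,\mathrm{Lip}\,h$.

The construction of the steps and the proof of Lemma 3.4 used only (2.2), (2.3), (3.2) and (3.4). They therefore apply to $\chi h$. If all steps are good, then $\sum_j\int_{(j)}h=0$. Otherwise each run contributes at most $T\sup_K|h|$ in absolute value, and (3.7) bounds the number of runs. Also $|h-\chi h|\le C\,\mathrm{Lip}\,h\cdot\mathrm{dist}(\cdot,\Gamma)$ on $K$. Letting $\iota\to0$, we obtain a constant $C_\gamma$ such that
$$\Big|\int_\xi h\Big|\le C_\gamma\,\mathrm{Lip}\,h\cdot D(\xi)\qquad\text{for every loop }\xi .$$
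Thus $\gamma$ is optimal for $c+2\varepsilon\,\mathrm{dist}(\cdot,\Gamma)+h$ whenever $C_\gamma\,\mathrm{Lip}\,h<\varepsilon$. ∎

**Remark 5.1.** For a second order system $\dot q=y$, $\dot y=f(q,y,v)$, condition (a) holds with $Z=K\cap\{y=0\}$ and $p=(y/|y|^2,0)$. Condition (b) then says that coming to rest has a definite excess cost.
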